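# Demand Response with an Inexact Solver: The Optimality Gap That a Black-Box Truthful Auction Can Tolerate

Claude

*Autonomous unpublished manuscript*

***Abstract*—Randomized demand response auctions obtain truthfulness by perturbing the bids and solving the perturbed problem exactly. A grid operator facing a deadline instead stops its solver at a prescribed optimality gap. We ask how large this gap may be. We consider packing problems with $d$ coordinates and linear valuations, accessed through a deterministic solver that meets its gap on every nonnegative objective. We show that a relative gap of order $\epsilon^4/(d\log(2d/\epsilon))$ suffices for an auction that is exactly truthful in expectation, obtains $1-\epsilon$ of the optimal welfare in expectation, and makes polynomially many solver calls in every run. Consequently, for bids and outcomes of bounded bit length, every packing problem with a deterministic FPTAS has a truthful-in-expectation FPTAS with worst-case polynomial running time. The previous general reduction gave expected polynomial time, for binary problems. Conversely, if one agent may own all coordinates, every truthful-in-expectation black-box auction with a constant ratio and polynomially many calls needs a gap of $O((\log d)/d)$. The tolerable gap is therefore $1/d$, up to logarithmic factors.**

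## I. Introduction

A power grid short of supply can buy load reductions from data centers, microgrids and storage devices. Zhou, Li, Wu and Chen [1] organize this purchase as a randomized auction. They complement the covering problem into a packing problem, perturb the bids, solve the perturbed problem exactly, and draw the outcome from a lottery built around that solution. Following Dughmi and Roughgarden [2], they use smoothed analysis to bound the expected time of the exact solver.

Truthfulness in this design depends on the exact solver, which is a difficulty for an operator. A bound on expected time does not meet a dispatch deadline. Moreover, the integer programs of electricity markets are commonly solved only to an *optimality gap*, and two solutions within the gap can treat a participant very differently [3], [4].

This raises a question about the auction of [1]: *how inexact may its solver be, if the auction must remain exactly truthful?* It is not evident that any inverse-polynomial gap is tolerable. A bidder can misreport by far less than the gap, and the solver may react to the misreport arbitrarily.

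We answer the question up to logarithmic factors, for packing problems with $d$ coordinates and linear valuations. Throughout, truthfulness is in expectation, and the solver is deterministic and meets its gap on every query.

**First**, a gap of order $\epsilon^4/(d\log(2d/\epsilon))$ suffices for an exactly truthful $(1-\epsilon)$-approximate auction. The number of solver calls is polynomial in every run, and outcomes need not be binary (Theorems 1 and 2).

**Second**, if bids and outcomes have bounded bit length, the auction can be run with fair coins in worst-case polynomial time. Thus the expected running time in the reduction of [2] can be replaced by worst-case running time (Theorem 3).

**Third**, suppose that the auction learns about feasibility only from the solver, and that one agent may own all coordinates. Then a constant ratio with polynomially many calls requires a gap of $O((\log d)/d)$ (Theorem 4).

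Our auction keeps the perturbation and the lottery of [1], but uses no smoothed analysis. We average the *value* reported by the solver over multiplicative noise, which gives a smooth and nearly convex function of the bids. A small entropy-like term makes it convex. We then sample a feasible outcome whose mean is exactly its gradient.

Sec. II reviews earlier work and Sec. III gives the model. Sec. IV designs the allocation algorithm, which Sec. V turns into an auction. Sec. VI proves the lower bound, Sec. VII returns to demand response, and Sec. VIII concludes.

## II. Related Work

Nisan and Ronen [5] show that VCG payments are generally not truthful with an approximate solver. Kothari *et al.* [6] and Elbassioni *et al.* [7] use approximation schemes and obtain approximate truthfulness. Exactly truthful schemes with worst-case running time are known for particular problems. Briest *et al.* [8] treat single-parameter knapsack problems, including procurement for a single target. Dobzinski and Dughmi [9] treat multi-unit auctions through maximal-in-distributional-range (MIDR) algorithms. The reduction of Lavi and Swamy [10] solves a linear relaxation exactly and loses its integrality gap.

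The closest work is that of Dughmi and Roughgarden [2], who convert an FPTAS for any binary packing problem into an MIDR scheme with expected polynomial time. They call the FPTAS with increasing accuracy until the perturbed instance is solved exactly. Our accuracy is fixed beforehand, and no instance has to be solved exactly. Table I compares the approaches.

| | Optimization used | Truthfulness | Time bound | Scope |
|---|---|---|---|---|
| this work | gap $\tilde\Theta(\epsilon^4/d)$ | exact | worst case | packing sets |
| [1] | exact | exact | expected | one demand target |
| [2] | exact, through an FPTAS | exact | expected | binary packing sets |
| [8], [9] | own dynamic program | exact | worst case | particular problems |
| [6], [7] | approximate | approximate | worst case | multi-unit; LP-based |

TABLE I. Comparison with earlier auctions.

On the negative side, Chawla *et al.* [11] rule out black-box reductions that preserve worst-case ratios, using constraints that are not downward closed. Gergatsouli *et al.* [12] rule out preserving expected welfare for one additive buyer under a downward-closed constraint. In neither construction is the given algorithm nearly optimal on all inputs. Our lower bound uses their method of hiding random sets. It also compounds small losses along nested sets, an idea used by Dughmi and Vondrák [13] for submodular valuations. We make the chain nearly $d$ steps long, which is what reaches gaps near $1/d$.

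Several other ingredients are borrowed:

- Truthful rules are gradients of convex functions [14].
- Gradients of smoothed functions can be estimated from function values [15].
- Winners can be dropped at random to correct their marginals [16].
- A strictly truthful mechanism can absorb small incentive errors [17].

## III. System Model and Preliminaries

There are $d$ devices, partitioned among $M\le d$ agents. Device $i$ supplies or sheds $q_i\in\{0,\dots,e_i\}$ units at cost $v_i\phi_i(q_i)$. The nondecreasing curve $\phi_i\geq0$ is public, and $v_i\ge0$ is private. A feasible dispatch stays feasible when any device is raised to full capacity.

As in [1], we pass to the complementary problem and record the savings $y_i=\phi_i(e_i)-\phi_i(q_i)$. Minimizing social cost is equivalent to maximizing $v\cdot y$. Raising device $i$ to full capacity sets $y_i$ to zero. We use only this structure.

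**Definition (Packing set):** A packing set is a nonempty compact $\mathcal Y\subseteq\mathbb R_+^d$ that is closed under setting coordinates to zero. We write $OPT(b)=\max_{y\in\mathcal Y}b\cdot y$. An agent's value for $y$ is the sum of $v_iy_i$ over its coordinates.

**Definition ($\eta$-solver):** An $\eta$-solver is a deterministic map $A$ with $A(u)\in\mathcal Y$ and $u\cdot A(u)\ge(1-\eta)OPT(u)$ for every query $u\ge0$. A *black-box* auction knows $d$, the ownership of coordinates and the bids $b\in\mathbb R^d_+$. It learns about $\mathcal Y$ only by calling $A$, and must output a member of $\mathcal Y$.

**Definition (Truthful auction, MIDR):** An auction is *truthful* if reporting true values maximizes each agent's expected value minus payment, for all bids of the others. An allocation rule with mean outcome $x(b)$ is *MIDR* if $b\cdot x(b)\ge b\cdot x(b')$ for all $b,b'$.

Given $\epsilon\in(0,1)$, Secs. IV and V use the parameters
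$$\alpha=\frac\epsilon6,\quad \beta=\frac{\alpha}{32d},\quad \Lambda=\Big\lceil\ln\frac1\beta\Big\rceil,\quad L=\Big\lceil\frac{2\Lambda}\alpha\Big\rceil,\quad \Delta=\frac{\alpha}{L+1},\quad \eta=\frac{\alpha^3\beta}{1260\Lambda}. \tag{1}$$
Thus $\eta=\Theta(\epsilon^4/(d\log(2d/\epsilon)))$. Until Theorem 3 we allow real arithmetic and real random numbers. The symbol $\circ$ denotes the coordinatewise product, and $\mathbf 1_T$ is the indicator vector of a set $T$.

## IV. The Allocation Algorithm

Sec. IV-A builds a bid-independent lottery that leaves room for corrections. Sec. IV-B makes the solver insensitive to small bids. Sec. IV-C constructs a convex potential, and Sec. IV-D samples its gradient.

### A. A Reserve Lottery

First call $A$ on each unit vector. If the $i$-th answer has $i$-th coordinate zero, then $y_i=0$ throughout $\mathcal Y$, and we delete that coordinate. Deletion only increases the gap allowed by (1), so assume that none occurs.

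**Lemma 1:** With $O(d\log 2d)$ calls we can find a lottery over $\mathcal Y$ whose mean $r>0$ satisfies $\sum_i y_i/r_i\le4d$ for all $y\in\mathcal Y$.

*Proof:* We approach the maximizer of $\prod_i r_i$ by Frank–Wolfe steps. Let $c_i=\max_{y\in\mathcal Y}y_i$. Start with the uniform lottery over the $d$ answers above, so that $r_i\ge c_i/(2d)$. Compute $y=A((1/r_i)_i)$. If $\sum_i y_i/r_i>3d$, mix in $y$ with weight $1/(d+1)$ and repeat.

Each step multiplies $\prod_i r_i$ by
$$\Big(\frac d{d+1}\Big)^d\prod_i\Big(1+\frac{y_i}{dr_i}\Big)>\frac4e .$$
The product never exceeds $\prod_i c_i$, so there are $O(d\log2d)$ steps. On termination, $OPT((1/r_i)_i)\le3d/(1-\eta)\le4d$. □

We call this the *reserve lottery*. Change units by dividing $y_i$ by $4dr_i$ and multiplying $b_i$ by the same number. From now on,
$$\|y\|_1\le1\ \text{ on }\mathcal Y,\qquad\text{and the reserve lottery has mean }\tfrac1{4d}\mathbf 1. \tag{2}$$

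### B. A Probe That Ignores Small Bids

Define
$$H(w)=\max_{y\in\mathcal Y}\frac{w\cdot y}{1+\alpha\|y\|_1}.$$
This function is convex and homogeneous of degree one. Its slopes along each coordinate lie in $[0,1]$. By (2),
$$\frac{\|w\|_1}{8d}\le\frac{OPT(w)}{1+\alpha}\le H(w)\le\|w\|_\infty. \tag{3}$$

**Algorithm 1** The Probe

Input: $w\in\mathbb R_+^d\setminus\{0\}$. Output: a value $g(w)$ and an outcome $y(w)$.

1. Round each positive $w_i/\|w\|_\infty$ down to an integer power of $1-\eta$, keeping zeros. Call the result $\hat w$.
2. For $s=1,\,1-\eta,\,(1-\eta)^2,\dots$:
   - Let $u=(\hat w-\alpha s\mathbf 1)_+$ and $y=A(u)$. Set $y_i=0$ wherever $u_i=0$.
   - If $u\cdot y\ge s$, return $g(w)=s\|w\|_\infty$ and $y(w)=y$.

**Lemma 2:** Algorithm 1 makes $O(\Lambda/\eta)$ calls, and $g$ is homogeneous of degree one. Furthermore:

(a) $(1-3\eta)H(w)\le g(w)\le \dfrac{w\cdot y(w)}{1+\alpha\|y(w)\|_1}\le H(w)$.

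(b) Zeroing any set of coordinates with $w_i\le\alpha g(w)$ leaves $g(w)$ unchanged.

*Proof:* Homogeneity holds because scaling $w$ does not change $\hat w$. On return we have $\hat w\cdot y-\alpha s\|y\|_1=u\cdot y\ge s$, which gives the middle inequality of (a). The last inequality follows from the definition of $H$.

Let $S=H(\hat w)\in[1/(8d),1]$, attained at $y^*$. For $s\le S$,
$$OPT(u)\ge(\hat w-\alpha S\mathbf 1)\cdot y^*=S.$$
So the loop stops at the latest when $s\le(1-\eta)S$, and its final value satisfies $s\ge(1-\eta)^2S\ge1/(16d)$. This bounds the number of calls. Since $\hat w\ge(1-\eta)w/\|w\|_\infty$, it also gives $g(w)\ge(1-\eta)^3H(w)$.

A coordinate as in (b) is not a largest coordinate, and it has $\hat w_i\le\alpha s$ for every $s$ scanned. Zeroing such coordinates therefore changes neither $\|w\|_\infty$ nor any query. □

### C. A Convex Potential

Draw the following variables independently for each $i$:

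- $K_i\in\{0,\dots,L\}$, with probabilities $\pi_k$ proportional to $(1+\alpha)^k$;
- $U_i$, uniform on $[0,1]$;
- $Z_i$, the median of five uniform variables, with density $\chi(z)=30z^2(1-z)^2$ on $[0,1]$.

Note that $\pi_0\le(1+\alpha)^{-L}\le\beta$. For $b\ne0$ put
$$\xi_i=\Delta(K_i+U_i)+\alpha Z_i\in[0,2\alpha],\qquad F(b)=E\big[g(b\circ e^{-\xi})\big].$$
By Lemma 2(a), every $\xi\in[0,2\alpha]^d$ satisfies
$$g(b\circ e^{-\xi})\ge(1-3\eta)e^{-2\alpha}H(b)\ge H(b)/2. \tag{4}$$

Call coordinate $i$ *active* at $b$ if $b_i\ge\alpha H(b)/2$. Let $I$ be the set of active coordinates, which is nonempty by (3). Let $b'_I$ denote $b'$ with the coordinates outside $I$ zeroed. Inactive coordinates stay inactive near $b$. Hence (4) and Lemma 2(b) give
$$g(b'\circ e^{-\xi})=g(b'_I\circ e^{-\xi})\quad\text{for all }b'\text{ near }b\text{ and all }\xi\in[0,2\alpha]^d. \tag{5}$$

**Lemma 3:** $F$ is twice continuously differentiable on $\mathbb R^d_+\setminus\{0\}$. For every direction $a$,
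$$a^T\nabla^2F(b)\,a\ge-\frac{\beta}{2\Lambda}\sum_{i\in I}\frac{a_i^2}{b_i}.$$

*Proof:* Let $\psi$ be the density of $\xi_i$. It has compact support. It is $C^2$, because $\chi$ is $C^1$ and is convolved with a uniform density. Direct integration gives $\int\chi'^2/\chi=40$, $\int|\chi''|=40/\sqrt3$ and $\int|\chi'|=15/4$. By Jensen's inequality, convolution does not increase these integrals. Therefore
$$\int\frac{\psi'^2}{\psi}\le\frac{40}{\alpha^2},\qquad\int|\psi''|\le\frac{24}{\alpha^2},\qquad\int|\psi'|\le\frac4\alpha .$$

By (5) we may work in the coordinates of $I$, which are positive. For a locally bounded measurable $h$, the function
$$E[h(b_I\circ e^{-\xi})]=\int h(e^z)\prod_{i\in I}\psi(\ln b_i-z_i)\,dz$$
is $C^2$. Write $c_i=a_i/b_i$. The second derivative in direction $a$ is the integral of $h(b_I\circ e^{-\xi})$ against the kernel
$$\sum_{i\ne j}c_ic_j\psi'(\xi_i)\psi'(\xi_j)\prod_{k\ne i,j}\psi(\xi_k)\;+\;\sum_ic_i^2(\psi''-\psi')(\xi_i)\prod_{k\ne i}\psi(\xi_k).$$

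The variables $\ell_i=\psi'(\xi_i)/\psi(\xi_i)$ are independent with mean zero. So the first sum has $L^1$ norm
$$E\Big|\Big(\sum_i c_i\ell_i\Big)^2-\sum_i c_i^2\ell_i^2\Big|\le\frac{80}{\alpha^2}\sum_i c_i^2 .$$
The whole kernel thus has $L^1$ norm at most $105\alpha^{-2}\sum_i c_i^2$.

Now write $g=H-(H-g)$. The average of $H$ is convex. On the support of the kernel, $0\le H-g\le3\eta H(b)$. Since $H(b)\le2b_i/\alpha$ for $i\in I$,
$$a^T\nabla^2F(b)\,a\ge-\frac{315\,\eta H(b)}{\alpha^2}\sum_{i\in I}\frac{a_i^2}{b_i^2}\ge-\frac{630\,\eta}{\alpha^3}\sum_{i\in I}\frac{a_i^2}{b_i}.$$
By (1), $630\eta/\alpha^3=\beta/(2\Lambda)$. □

To cancel this negative curvature, let $\nu=2\beta\|b\|_1$ and define
$$R(b)=\sum_i(b_i+\nu)\ln\Big(1+\frac{b_i}\nu\Big),\qquad f(b)=\frac{F(b)+(\beta/\Lambda)R(b)+\beta\|b\|_1}{1+2\alpha}. \tag{6}$$

**Lemma 4:** On $\mathbb R^d_+\setminus\{0\}$, the function $f$ is convex and homogeneous of degree one, and $0\le\partial_iR\le2\Lambda$.

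*Proof:* Homogeneity is immediate. Differentiating, and using $\sum_jb_j/\nu=1/(2\beta)$, gives
$$\partial_iR=\ln(1+b_i/\nu)+2\beta\sum_j\ln(1+b_j/\nu).$$
Each logarithm lies in $[0,\Lambda]$, and $2\beta d\le1$. This proves the bound on $\partial_iR$.

By continuity it suffices to prove convexity for $b>0$. Homogeneity gives $\nabla^2f(b)\,b=0$. After subtracting a multiple of $b$, we need only consider directions $a$ with $\sum_ia_i=0$, along which $\nu$ is constant. By (3), active coordinates satisfy $b_i\ge\alpha\|b\|_1/(16d)=\nu$. Hence
$$a^T\nabla^2R(b)\,a=\sum_i\frac{a_i^2}{b_i+\nu}\ge\frac12\sum_{i\in I}\frac{a_i^2}{b_i}.$$
Together with Lemma 3, this gives $a^T\nabla^2f(b)\,a\ge0$. □

### D. Sampling the Gradient

An unbiased estimate of $\nabla f$ need not be a feasible outcome. We will instead obtain the right mean by randomly zeroing coordinates of a feasible outcome. This requires a comparison that holds for every realization of the noise.

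Let $w=b\circ e^{-\xi}$. For $t\in[0,L+1]$, let $w^i(t)$ be $w$ with its $i$-th coordinate replaced by $b_ie^{-\Delta t-\alpha Z_i}$. Define
$$G_i=\sum_{k=0}^L\pi_k\frac{g(w^i(k))-g(w^i(k+1))}{\Delta b_i},\qquad Y_i=\sum_{k=0}^L\pi_k\,y_i\big(w^i(k+U_i)\big), \tag{7}$$
with $G_i=0$ if $b_i=0$. Neither quantity depends on $K_i$, and $Y_i$ is the average of $y_i(w)$ over $K_i$.

**Lemma 5:** $E[G_i]=\partial_iF(b)$, and in every realization $-\beta\le G_i\le(1+\alpha)Y_i+4\beta$.

*Proof:* If $i$ is inactive, then $G_i=0=\partial_iF(b)$ by (5). So let $i$ be active.

Let $\gamma(l)$ be the expectation defining $F$ when $b_i=e^l$ and $U_i$ is replaced by $0$. It is continuous, because $Z_i$ has a continuous density. At $l=\ln b_i$ we have $F(b)=\Delta^{-1}\int_{l-\Delta}^l\gamma$. Hence
$$\partial_iF(b)=\frac{\gamma(l)-\gamma(l-\Delta)}{\Delta b_i}=E[G_i].$$

For the bounds, use $L+1\le3\Lambda/\alpha$ to get
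$$\theta:=\frac{3\eta H(b)}{\Delta b_i}\le\frac{6\eta}{\alpha\Delta}\le\frac{18\eta\Lambda}{\alpha^3}\le\beta .$$
For $t\in[0,L]$, let $\sigma(t)\in[0,1]$ be the slope of $H$ on the segment from $w^i(t+1)$ to $w^i(t)$. By convexity, $\sigma$ is nonincreasing. The length of the segment lies between $\Delta b_i/2$ and $\Delta b_i$. By Lemma 2(a), the $k$-th quotient in (7) therefore lies in $[-\theta,\sigma(k)+\theta]$. This proves the lower bound.

Let $y=y(w^i(t))$. The linear function $w'\mapsto w'\cdot y/(1+\alpha\|y\|_1)$ lies below $H$, and is within $3\eta H(b)$ of $H$ at $w^i(t)$. Evaluating it at $w^i(t+1)$ gives
$$\sigma(t)\le y_i(w^i(t))+2\theta .$$
For $k\ge1$ we have $\sigma(k)\le\sigma(k-1+U_i)$ and $\pi_k=(1+\alpha)\pi_{k-1}$. For $k=0$ we use $\sigma(0)\le1$. Summing gives $G_i\le\pi_0+(1+\alpha)Y_i+3\theta$, which proves the upper bound. □

**Algorithm 2** The Allocation Algorithm

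Input: bids $b$. Output: $y^f\in\mathcal Y$.

1. If $b=0$, return $0$. Otherwise draw the noise, and compute $w$ and all $G_i,Y_i$.
2. With probability $(1+\alpha)/(1+2\alpha)$, let $y^0=y(w)$. Otherwise draw $y^0$ from the reserve lottery.
3. Independently for each $i$, set $y^f_i=y_i^0$ with probability
$$P_i=\frac{G_i+(\beta/\Lambda)\,\partial_iR(b)+\beta}{(1+\alpha)Y_i+8\beta},$$
and $y^f_i=0$ otherwise.

**Theorem 1:** For every packing set and every $\eta$-solver with $\eta$ as in (1), Algorithm 2 returns a feasible outcome and makes $O(d^2\epsilon^{-5}\log^3(2d/\epsilon))$ calls in every run. For $b\ne0$, it satisfies $E[y^f]=\nabla f(b)$ and $E[b\cdot y^f]\ge(1-\epsilon)OPT(b)$.

*Proof:* Lemmas 4 and 5 give $P_i\in[0,1]$. The output is feasible because it is obtained from $y^0\in\mathcal Y$ by zeroing coordinates. There are $O(dL)$ probes, each making $O(\Lambda/\eta)$ calls.

Condition on all noise variables except $K_i$. This fixes $P_i$. By (2) and $\alpha/(4d)=8\beta$, the conditional mean of $y_i^0$ is
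$$\frac{(1+\alpha)Y_i+8\beta}{1+2\alpha}.$$
Multiplying by $P_i$ and taking expectations gives $E[y_i^f]=\partial_if(b)$, by Lemma 5.

Finally, Euler's identity, (4) and (3) give
$$E[b\cdot y^f]=f(b)\ge\frac{F(b)}{1+2\alpha}\ge\frac{(1-3\eta)e^{-2\alpha}}{(1+\alpha)(1+2\alpha)}OPT(b)\ge(1-6\alpha)OPT(b).\quad□$$

## V. A Truthful Auction

We attach sampled VCG payments, as in [1], [2]. Let $b_{-m}$ be $b$ with the coordinates of agent $m$ zeroed.

**Algorithm 3** The Auction

1. Run Algorithm 2 on $b$, and implement its output $y^f$.
2. For each agent $m$, run Algorithm 2 on $b_{-m}$ to obtain $y^{-m}$. Charge $p_m=b_{-m}\cdot(y^{-m}-y^f)$.

**Theorem 2:** Under the assumptions of Theorem 1, Algorithm 2 is MIDR and Algorithm 3 is truthful. Payments and truthful utilities are nonnegative in expectation.

*Proof:* Let $x(b)=E[y^f]$. For nonzero $b$ and $b'$, convexity and Euler's identity give
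$$b\cdot x(b')=f(b')+\nabla f(b')\cdot(b-b')\le f(b)=b\cdot x(b).$$
If $b$ or $b'$ is zero, the MIDR inequality is trivial.

Let $v^m$ be the true values of agent $m$, padded with zeros. Its expected utility is
$$(v^m+b_{-m})\cdot x(b)-b_{-m}\cdot x(b_{-m}).$$
By the MIDR property, this is maximized at $b=v^m+b_{-m}$. Bidding zero already gives nonnegative utility, so truthful bidding does too. The MIDR property at $b_{-m}$ gives $E[p_m]\ge0$. □

We next remove real arithmetic. Truncation errors can be made exponentially small, and a strictly truthful component absorbs them.

**Theorem 3:** In addition to the assumptions of Theorem 1, let $1/\epsilon$ be an integer. Let values and bids be integers in $[0,2^B)$ for a public $B$, and let the coordinates of solver answers be rationals of at most $B$ bits. Then there is an exactly truthful auction, individually rational in expectation, with expected welfare at least $(1-3\epsilon)OPT$. In every run it uses only $\mathrm{poly}(d,B,1/\epsilon)$ fair coins, bit operations and solver calls.

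In particular, under these assumptions a deterministic FPTAS yields a truthful FPTAS with worst-case polynomial running time.

*Proof:* Let $\zeta=\epsilon/(32d^2\,16^B)$. We first simulate Algorithm 3 within total variation distance $\zeta$.

The reserve lottery is rational with polynomial bit length. The queries, final $s$ and outcome of a probe depend only on $\hat w$. Entries of $\hat w$ below $2\beta$ have no effect, since $s\ge1/(16d)$. These data are therefore determined by comparing the differences $\ln w_i-\ln w_j$, for distinct positive coordinates, with polynomially many fixed thresholds.

At every probed point, each such difference contains the independent term $-\alpha Z_i$, and so has density at most $2/\alpha$. Polynomially many bits of the noise and of the logarithms thus decide all comparisons correctly, except with probability $\zeta/2$. Given correct comparisons, each $P_i$ can be evaluated to exponentially small error, because its nonzero denominators $\Delta b_i$ and $(1+\alpha)Y_i+8\beta$ are at least $2^{-\mathrm{poly}}$. All discrete draws can then be simulated by fair coins with total error $\zeta/2$.

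We cap the loops at their proved lengths and clip probabilities to $[0,1]$, so that feasibility and the time bound hold in every run. In the original units, realized utilities have absolute value at most $d4^B$. The simulation therefore changes any expected utility by at most $2\zeta d4^B$.

Choose a power of two $\mu\in[\epsilon/2,\epsilon]$. Run the simulation with probability $1-\mu$, and the following sale otherwise:

1. Using fair coins, select each coordinate with the same probability, at least $1/(2d)$. Possibly none is selected.
2. For the selected coordinate $i$, take the solver's answer to the $i$-th unit vector and zero its other coordinates. This leaves an amount $c\ge2^{-B}$.
3. Draw $t$ uniformly from $\{\frac12,\frac32,\dots,2^B-\frac12\}$. If $b_i>t$, sell this outcome at price $tc$.

In this sale, every misreport loses at least $1/(4d\,4^B)$ in expectation. (Bids on deleted coordinates are ignored throughout.) In the simulation, it gains at most $4\zeta d4^B\le\mu/(4d\,4^B)$. Hence the mixture is truthful.

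A truthful agent with a nonzero value earns at least $1/(4d\,4^B)$ in the sale, which likewise covers the simulation error. For an agent with zero values, the two runs defining its payment have the same input, so its expected utility is zero. The expected welfare is at least $(1-\mu)(1-\epsilon-\zeta)OPT\ge(1-3\epsilon)OPT$. □

## VI. A Nearly Matching Lower Bound

In this section $\eta\in(0,1)$ is arbitrary, and the remaining notation is local.

**Theorem 4:** Let $\rho,Q\ge1$ and $N=\lceil13\rho\rceil$. Consider a black-box auction for one agent who owns all $d$ coordinates. Suppose that, for every packing set $\mathcal Y\subseteq\{0,1\}^d$ and every $\eta$-solver, the auction is truthful, and on every bid it makes at most $Q$ calls in expectation and has expected welfare at least $OPT/\rho$. Then
$$\eta<\frac{6144\,N^2\ln N\,\ln(3Qd^2)}{d}.$$

Assume that this inequality fails. Put
$$r=\Big\lfloor\frac d{16N^2}\Big\rfloor,\quad t=Nr,\quad n=\Big\lceil\frac{3\ln N}\eta\Big\rceil,\quad s=\Big\lfloor\frac t{2n}\Big\rfloor,\quad\delta=e^{-r/(48n)}.$$
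Then $r\ge d/(32N^2)\ge192\ln N\ln(3Qd^2)/\eta\ge48n\ln(3Qd^2)$. It follows that
$$\delta\le\frac1{3Qd^2},\qquad\eta r\ge2,\qquad\frac1{4n}\le\frac st\le\eta,\qquad N^2e^{-r/3}\le1. \tag{8}$$

We use a set $\Omega$ of $16Nt\le d$ coordinates, divided into $N$ equal groups. Other coordinates are always zero and are ignored in queries. We identify outcomes with subsets of $\Omega$ and write $u(S)=\sum_{i\in S}u_i$.

A *base set* is a union $S\cup C$ with $|S|\le2r$ and $C$ inside one group. The packing set $\mathcal Y(T,a)$ consists of the base sets together with all sets
$$S\cup C,\qquad |S|\le r,\quad C\subseteq T,\quad|C|\le a. \tag{9}$$
Let $A_{T,a}$ be its exact solver, breaking ties by one fixed order in which base sets come first.

We use the Chernoff bounds, which also hold for sampling without replacement [18]. Let $J$ be a uniform $s$-subset of a set whose weights lie in $[0,\lambda/r]$, where $\lambda>0$. Since $e^{-sr/(12t)}\le\delta$, the following hold.

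- If the mean weight of $J$ is at least $s\lambda/t$, its weight is below $s\lambda/(2t)$ with probability at most $\delta$.
- If the mean weight of $J$ is at most $s\lambda/(4t)$, its weight is at least $s\lambda/(2t)$ with probability at most $\delta$.

**Lemma 6:** Let $a\le a'\le(1+\eta)a$ be positive integers. For sets $J\subseteq T\subseteq\Omega$ with $|J|=s$ and $|T|\le t$, put $T'=T\setminus J$. There are $\eta$-solvers $A^*=A^*_{T,J}$ for $\mathcal Y(T,a)\cup\mathcal Y(T',a')$ such that, for every fixed query $u$:

(a) if $T$ is fixed and $J$ is uniform in $T$, then $Pr[A^*(u)\ne A_{T,a}(u)]\le\delta$;

(b) if $T'$ is fixed and $J$ is uniform in $\Omega\setminus T'$, then $Pr[A^*(u)\ne A_{T',a'}(u)]\le2\delta$.

*Proof:* Let $W$ be the largest weight of a base set, and let $\theta$ be the $2r$-th largest entry of $u$. Put
$$\bar u=\min(u,\theta),\qquad X=\|u-\bar u\|_1,\qquad\kappa=\max\{r\theta,\ \|\bar u\|_1/(2N)\}.$$
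Taking the $2r$ largest entries shows $W\ge X+2r\theta$. Adding the best group shows $W\ge X+\|\bar u\|_1/N$. The first bound and the average of the two give $W\ge X+r\theta+\kappa$.

In either family, a set of the form (9) weighs at most $X+r\theta+\bar u(T)$. Therefore
$$\bar u(T)\le\kappa\quad\Longrightarrow\quad A_{T,a}(u)=A_{T',a'}(u). \tag{10}$$

Define $A^*(u)=A_{T',a'}(u)$ if $\bar u(J)<s\kappa/(2t)$ and this answer attains $1-\eta$ of the optimum over the union. Otherwise let $A^*(u)=A_{T,a}(u)$. The latter answer is always accurate enough. Indeed, in a set of the form (9) for $(T',a')$, keeping only the $a$ heaviest elements of $C\setminus S$ retains at least a fraction $a/a'\ge1-\eta$ of the weight. So $A^*$ is an $\eta$-solver.

(a) By (10) we may assume $\bar u(T)>\kappa$, and then $\kappa>0$. The mean of $\bar u(J)$ is at least $s\kappa/t$. Apply the first tail bound with $\lambda=\kappa$.

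(b) If $\kappa=0$, then $\bar u=0$ and (10) applies. Otherwise let $\tilde u=\min(u,W/r)$. We have $|\Omega\setminus T'|\ge8Nt$, $\|\bar u\|_1\le2N\kappa$ and $\|\tilde u\|_1\le NW$. Apply the second tail bound with $\lambda=\kappa$ and with $\lambda=W$. With probability at least $1-2\delta$,
$$\bar u(J)<\frac{s\kappa}{2t}\qquad\text{and}\qquad\tilde u(J)<\frac{sW}{2t}\le\eta W.$$

It remains to show that $A_{T',a'}(u)$ is then accurate enough. Take $S\cup C$ as in (9), with $S$ and $C$ disjoint. Keep $C\setminus J$ and the $r$ heaviest elements of $S\cup(C\cap J)$, or all of them if there are fewer. The result lies in $\mathcal Y(T',a')$.

At most $|C\cap J|$ elements are discarded, and they are the lightest in $S\cup(C\cap J)$. Each weighs at most $W/r$, because the $r$ elements kept from that set are no lighter and form a base set. The loss is thus at most $\tilde u(C\cap J)\le\eta W$, and $W$ is at most the optimum over the union. □

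*Proof of Theorem 4:* Let $a_0=r$ and $a_{k+1}=\lfloor(1+\eta)a_k\rfloor$. By (8), $a_{k+1}\ge(1+\eta/2)a_k\ge e^{\eta/3}a_k$, so $a_n\ge t$. For $0\le k\le n$, put $t_k=t-ks\ge t/2$ and $\lambda_k=d^{2(n-k)}$.

Draw a uniform $t_k$-subset $T$ of $\Omega$. Run the auction with solver $A_{T,a_k}$ and bid $\lambda_k\mathbf 1_T$. Let $V_k$ be the expected number of elements of $T$ that it allocates.

At $k=n$ the whole of $T$ is feasible, so $V_n\ge t/(2\rho)\ge6.5r$.

At $k=0$, a feasible set meets $T$ in at most $2r$ elements plus the largest intersection of $T$ with a group. Each such intersection has mean $r$, and exceeds $2r$ with probability at most $e^{-r/3}$. By (8),
$$V_0\le4r+tNe^{-r/3}\le5r.$$

To compare $V_k$ with $V_{k+1}$, draw $T$ as above and a uniform $s$-subset $J$ of $T$. Then $T'=T\setminus J$ is a uniform $t_{k+1}$-subset, and given $T'$ the set $J$ is uniform outside it. Use the solver $A^*$ of Lemma 6 for $a_k$ and $a_{k+1}$. Let $x$ and $x'$ be the mean outcomes under this solver at the bids $b=\lambda_k\mathbf 1_T$ and $b'=\lambda_{k+1}\mathbf 1_{T'}$.

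Adding the two truthfulness inequalities gives $(b-b')\cdot(x-x')\ge0$. Hence $b\cdot x\ge b\cdot x'-b'\cdot x'$, and so
$$x(T)\ge x'(T')-t/d^2. \tag{11}$$

Couple the runs on $b$ under $A^*$ and $A_{T,a_k}$ by giving them the same coins. Given $T$, the queries of the second run are independent of $J$. By Lemma 6(a), the runs differ with probability at most $Q\delta$. Similarly, by Lemma 6(b), the runs on $b'$ under $A^*$ and $A_{T',a_{k+1}}$ differ with probability at most $2Q\delta$.

Averaging (11) now gives
$$V_{k+1}\le V_k+t/d^2+3Q\delta t\le V_k+2t/d^2.$$
Since $n\le t\le d$ and $r\ge2$, we obtain $V_n\le5r+2<6.5r$, a contradiction. □

## VII. Extensions and Discussions

### A. Feeder Targets and Non-linear Costs

Suppose that a radial distribution network has targets $\sum_{i\in S}q_i\ge D_S$, one for each set $S$ in a laminar family of devices. Assume that full dispatch meets all targets. Let the curves $\phi_i$ be integer valued and computable in polynomial time. They may include start-up costs. The stand-by generator of [1], and a permitted shortfall from an elastic target, are devices with publicly known bids.

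The savings problem has a standard FPTAS. For a query $u$, let $P$ be the largest value obtainable from one device, so that $P\le OPT(u)\le dP$. Round each device's value down to a multiple of $\eta P/d$. Binary search finds the least unused capacity $e_i-q_i$ that reaches each level. A dynamic program over the tree then finds the least total unused capacity for each of $O(d^2/\eta)$ total values, discarding entries that violate a target. The rounding loses at most $\eta P$.

Theorems 1–3 therefore apply, even when aggregators own many devices. The expected social cost of Algorithm 2 exceeds the optimum by at most $\epsilon\sum_iv_i\phi_i(e_i)$. Replacing $\epsilon$ by $\epsilon/d$ gives the error $\epsilon\max_iv_i\phi_i(e_i)$. This has the additive form of [1, Theorem 2], except that the grid's own devices count in the maximum.

Individual rationality in Theorem 2 is measured against full dispatch. For voluntary procurement, assume a public cap on each $v_i$. Pay agent $m$ the social cost of a run with its bids at their caps, minus the others' reported cost in the actual run. This changes its expected utility by a term independent of its bid, so truthfulness is preserved. By the MIDR property, expected social cost is nondecreasing in the bids, so a truthful agent has nonnegative expected utility.

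### B. Limits of the Results

The constant in (1) is far too small for direct use, and we report no simulations. The gap is measured on the savings objective, so we claim no multiplicative guarantee on social cost.

Theorem 4 uses one multi-device agent and bids with polynomially many bits. It does not cover agents with a single device each, or auctions that inspect the constraints.

## VIII. Conclusions

An exactly truthful packing auction does not need an exact solver, and its polynomial time bound can hold in every run. Consider black-box auctions with linear valuations, multi-device agents and polynomially many solver calls. For any fixed welfare loss $\epsilon$, the largest tolerable gap lies between $\Omega(1/(d\log d))$ and $O((\log d)/d)$. The remaining logarithmic factors and the best dependence on $\epsilon$ are open.
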